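\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Joint Calibration of Prices, Price Changes and Returns and Its Dependence on the Tick Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A forecast of a price is also a forecast of the price change and of the return. We ask whether it can be calibrated in several of these senses at once when the past price is not rounded. For arbitrary real prices it cannot. For prices quoted in $M$ ticks, the average calibration error of the level and the change over $n$ steps can be made to vanish if and only if $n/\sqrt M\to\infty$. If a trader's entry rule is also checked, the minimax error has the exact order $n^{3/5}M^{1/5}$ for $\sqrt M\le n\le M^3$. For the level and the return, the critical number of steps is $M/\ln M$. For gains net of several interest rates, it depends on the arithmetic of the rates. When the rates are rational, its exponent is the reciprocal of a Katz--Tao sum-difference exponent.
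\end{abstract}

\section{Introduction}

A forecaster who sees a sequence one term at a time can be tested without any model of the sequence. Dawid's test of calibration~\cite{Daw} asks that each forecast be right on average over the steps at which it was issued. If the price $80$ was predicted on many days, the prices on those days should average about $80$.

Formally, let $S_i\in[0,1]$ be outcomes and $p_i$ their forecasts. A set $B$ defines a checking rule $I(p_i\in B)$, where $I$ is the indicator. Calibration requires the sums $\sum_{i\le n}I(p_i\in B)(S_i-p_i)$ to be $o(n)$.

No deterministic forecaster can ensure this (Oakes~\cite{Oak}), but a randomized one can (Foster and Vohra~\cite{FV}). The classical bound on the error, maximized over $B$, is $O(n^{2/3})$. For binary outcomes the optimal exponent lies strictly between $1/2$ and $2/3$; see Qiao and Valiant~\cite{QV}, Dagan et al.~\cite{Dag}, and Dai and Fishelson~\cite{DF}.

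Trunov and V'yugin~\cite{TV,VT} apply calibration to prices, where each outcome becomes the side information for the next step. Their trader buys when $p_i>S_{i-1}+\epsilon$, a rule that depends on the predicted change $p_i-S_{i-1}$. To handle such rules together with the classical ones, they extend the algorithm of Kakade and Foster~\cite{KF} and replace the past price by a rounded one. With $d$ signals, their grid has about $n^{1/(d+3)}$ points per coordinate, and their error is essentially $n^{1-1/(d+3)}$. This rounding is coarse: for $d=1$ and their $6\cdot10^4$ observations, $n^{1/4}$ is about $16$.

Our question is whether the rounding is needed. Rules depending only on the level $p_i$ do not need it. Neither do rules depending only on $p_i-S_{i-1}$, since one can forecast the increments. \emph{Can one forecast be calibrated for both families at the exact price, and how many steps does this take?} If there are $M$ possible prices, a separate forecaster for each past price has error $O(n^{2/3}M^{1/3})$, which is useful only for $n\gg M$. We show that $n\gg\sqrt M$ is necessary and sufficient. We also treat longer lags, interest rates and returns.

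The closest lower bounds are those of Collina, Lu, Noarov and Roth~\cite{CLNR}. They prove that rules comparing the forecast with an external signal force an error of order $n^{2/3}$, and we borrow their way of penalizing biased forecasts. The larger exponents below have a different source: it is hard for $p_i$ and $p_i-S_{i-1}$ both to take few values.

We now describe the game. Fix $d\ge1$, let $M\ge18$, and let prices lie in $X=\{1/M,2/M,\dots,1\}$. \emph{Market} chooses $S_{1-d},\dots,S_0\in X$. The signal at step $i$ is $\bar x_i=(S_{i-1},\dots,S_{i-d})$. When $d=1$ we write $x$ for $\bar x$.

\medskip\noindent
\textbf{FOR} $i=1,\dots,n$\\
\emph{Market} announces an entry threshold $\epsilon_i\in[-1,1]$.\\
\emph{Forecaster} announces a probability distribution on $[0,1]$.\\
\emph{Market} announces a price $S_i\in X$.\\
The forecast $p_i$ is drawn from the announced distribution and revealed.\\
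\textbf{ENDFOR}
\medskip

A \emph{reading} is a Borel function $\phi(p,\bar x)$. Examples are the level $p$, the change $p-x$ and the return $p/x$. The calibration error of a reading is the usual $\ell_1$ error
\[
\Err_n(\phi)=\sum_v\Bigl|\sum_{i\le n:\ \phi(p_i,\bar x_i)=v}(S_i-p_i)\Bigr|.
\]
Up to a factor $2$, this is the largest error of a rule $I(\phi(p_i,\bar x_i)\in B)$, with $B$ chosen in hindsight. For instance, a trader who buys one share whenever the predicted change lies in $B$ earns the predicted amount to within $\Err_n(p-x)$.

Varying thresholds are suggested in~\cite{TV} and used in its experiments. Write $\phi_0=I(p>S_{i-1}+\epsilon_i)$ for the entry rule at step $i$. Its error is
\[
D_n=\Bigl|\sum_{i\le n:\ p_i>S_{i-1}+\epsilon_i}(S_i-p_i)\Bigr|
+\Bigl|\sum_{i\le n:\ p_i\le S_{i-1}+\epsilon_i}(S_i-p_i)\Bigr|.
\]
Fix readings $\phi_1,\dots,\phi_k$, where always $\phi_1=p$. The minimax errors without and with the entry rule are
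\[
R_n=\inf\sup\Ex\sum_{j=1}^k\Err_n(\phi_j),\qquad
R_n^*=\inf\sup\Ex\Bigl(D_n+\sum_{j=1}^k\Err_n(\phi_j)\Bigr).
\]
The infimum is over strategies of Forecaster and the supremum over those of Market. Clearly $R_n\le R_n^*$. We call $H=H(M)$ the \emph{horizon} of the readings if, along every sequence of pairs $(n,M)$ with $M\to\infty$,
\[
R_n/n\to0\iff R_n^*/n\to0\iff n/H\to\infty .
\]

The table lists our results. The last column gives the order of $R_n^*$ for $H\le n\le M^3$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Readings & Horizon & Order of $R_n^*$\\ \hline
$p,\ p-x$ & $\sqrt M$ & $n^{3/5}M^{1/5}$\\
$p,\ p-x_1,\dots,p-x_d$ & $M^{d/(d+1)}$ & $(n^{d+2}M^d)^{1/(2d+3)}$\\
$p-\alpha_jx$, $k$ generic slopes & $M^{1-1/k}$ & $(n^{2k-1}M^{k-1})^{1/(3k-1)}$\\
$p-\alpha_jx$, rational slopes & $M^{\theta}$ & $(n^{2-\theta}M^\theta)^{1/(3-\theta)}$\\
$p,\ p/x$, with or without $p-x$ & $M/\ln M$ & $n^{2/3}(M/\ln M)^{1/3}$\\ \hline
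\end{tabular}
\end{center}
The first three rows are sharp up to constants. The fourth is sharp up to factors $M^{o(1)}$, and $1/\theta$ is the sum-difference exponent of the slopes. In the fifth, the horizon is sharp and the order is known up to a factor $(\ln n)^{1/3}$.

Section~\ref{general} reduces both upper and lower bounds to a covering problem. Section~\ref{apps} solves it for each row. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d$, $k$ and the slopes unless indicated otherwise.

\section{Computing jointly calibrated forecasts}\label{general}

A \emph{menu} is a finite set $\Gamma\subset(0,1]\times X^d$. It lists the forecasts available for each signal. Its \emph{width} is
\[
w(\Gamma)=\max_{1\le j\le k}|\phi_j(\Gamma)|.
\]
We use the same notation for any finite set on which the readings are defined. For a positive integer $K$, a \emph{$K$-cell} is a set $(\frac{l-1}K,\frac lK]\times\{\bar x\}$ with $1\le l\le K$ and $\bar x\in X^d$.

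\begin{theorem}\label{main}
\textup{(a)} If some menu of width at most $N$ meets every $K$-cell, then
\[
R_n^*\le(k+1)\frac nK+\sqrt{(k+1)(kN+2)n}.
\]
\textup{(b)} Let $Y\subseteq X$ be nonempty and let $N>0$ be real. Suppose that every menu of width at most $N$ meets at most one ninth of the $K$-cells with $\bar x\in Y^d$. Then
\[
R_n^*\ge c\min\bigl(n/K,\sqrt{nN}\bigr).
\]
If $K=1$, the same lower bound holds for $R_n$, already for independent identically distributed prices whose law is known to Forecaster.
\end{theorem}

\noindent\emph{Proof.} For (a) we combine the quadratic potential used in~\cite{KF,TV} with the two-point randomization of Foster~\cite{Fos}; see also~\cite{FH}.

At step $i$ Forecaster will choose an auxiliary number $r_i$ together with the distribution of $p_i$. For $0\le j\le k$, let $\mu_t(j,v)$ be the sum of $S_i-r_i$ over the steps $i\le t$ at which $\phi_j$ took the value $v$. Only forecasts from the menu will be used, so $\mu_t$ has at most $kN+2$ coordinates.

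Given $\bar x_i$, take a point $(p^l,\bar x_i)$ of the menu in the $l$th cell, and put
\[
F(l)=\sum_{j=0}^k\mu_{i-1}\bigl(j,\phi_j(p^l,\bar x_i)\bigr),\qquad l=1,\dots,K.
\]
There are three cases.
\begin{itemize}
\item If $F(1)\le0$, put $p_i=p^1$ and $r_i=0$.
\item Otherwise, if $F(K)\ge0$, put $p_i=p^K$ and $r_i=1$.
\item Otherwise $F(l)>0\ge F(l+1)$ for some $l$. Put $r_i=l/K$, and randomize between $p^l$ and $p^{l+1}$ so that $F$ has mean zero.
\end{itemize}
Let $F_i$ be the value of $F$ at the chosen index. In each case $|p_i-r_i|\le1/K$, and the mean of $F_i(S_i-r_i)$ is nonpositive whatever $S_i\in[0,1]$ is. Since
\[
\|\mu_i\|_2^2=\|\mu_{i-1}\|_2^2+2F_i(S_i-r_i)+(k+1)(S_i-r_i)^2,
\]
we have $\Ex\|\mu_n\|_2^2\le(k+1)n$. By the Cauchy--Schwarz inequality, $\Ex\|\mu_n\|_1\le\sqrt{(k+1)(kN+2)n}$. Replacing $r_i$ by $p_i$ costs at most $n/K$ for each $j$. This proves (a).

For (b) we first prove a more flexible statement. Given $h>0$, say that a menu \emph{serves} $(q,\bar x)$ if it contains a point $(p,\bar x)$ with $|p-q|\le h$.

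\begin{lemma}\label{lower}
Let $0<h\le1/4$ and $N>0$. Let $\lambda$ be a distribution on $[1/3,2/3]$ and $\nu$ a distribution on $X$. Suppose that every menu of width at most $N$ serves $(q,\bar x)\sim\lambda\times\nu^d$ with probability at most $1/2$. Then $R_n^*\ge c\min(nh,\sqrt{nN})$. If $\lambda$ is a point mass, the same holds for $R_n$.
\end{lemma}

\noindent\emph{Proof.} As in~\cite{CLNR}, Market reveals the mean of the next price, and we split the error into bias and noise. We then form a menu from the values that have already collected much noise.

Let $\bar\nu$ be the mean of $\nu$. For $q\in[1/3,2/3]$, let $\beta_q$ be the distribution on $\{1/M,1\}$ with mean $(4q-\bar\nu)/3\in[1/9,8/9]$. Since $M\ge18$, its variance is at least $\frac1{18}\cdot\frac19$. So $Q_q=\frac14\nu+\frac34\beta_q$ has mean $q$ and variance at least $1/216$.

Market draws independent pairs $(q_i,S_i)$, $i\ge1-d$, with $q_i\sim\lambda$ and $S_i\sim Q_{q_i}$. It announces $\epsilon_i=q_i-S_{i-1}$, so the entry rule is $I(p_i>q_i)$. Fix any strategy of Forecaster. Let $\Ex_i$ denote expectation given all earlier steps, $q_i$ and $p_i$. The noise $\xi_i=S_i-q_i$ satisfies
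\[
|\xi_i|\le1,\qquad \Ex_i\xi_i=0,\qquad \Ex_i\xi_i^2\ge1/216 .
\]
Put $W_t=\sum_{1\le i\le t}|p_i-q_i|$. Let $s_i=-1$ if $p_i>q_i$ and $s_i=1$ otherwise. Then $D_n\ge\sum_is_i(S_i-p_i)=W_n+\sum_is_i\xi_i$, and hence
\begin{equation}\label{bias}
\Ex W_n\le\Ex D_n .
\end{equation}

We may assume $N\le n$, because replacing a larger $N$ by $n$ preserves the hypothesis and the asserted bound. Put $L=\sqrt{n/N}\ge1$ and
\[
\Psi(b)=\sqrt{L^2+b^2}-L .
\]
This function is convex, and $0\le\Psi(b)\le|b|$. Also $\Psi(b)>L/3$ for $|b|>L$, and $\Psi''(b)=L^2(L^2+b^2)^{-3/2}\ge c/L$ for $|b|\le(d+2)L$.

For $1\le j\le k$, let $b_t(j,v)$ be the sum of $\xi_i$ over the steps $1\le i\le t$ with $\phi_j(p_i,\bar x_i)=v$. Define
\[
V_t=W_t+\sum_{j,v}\Psi(b_t(j,v)).
\]
These quantities are zero for $t\le0$. Since $\sum_v|b_n(j,v)|\le\Err_n(\phi_j)+W_n$, inequality (\ref{bias}) gives
\begin{equation}\label{compare}
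\Ex V_n\le\Ex\sum_{j=1}^k\Err_n(\phi_j)+(k+1)\Ex D_n .
\end{equation}

It remains to bound $\Ex V_n$ from below. Let $A_i$ be the event that
\[
|b_{i-1}(j,\phi_j(p_i,\bar x_i))|\le(d+1)L\quad\text{for some }j.
\]
Apply Taylor's formula to such a coordinate and Jensen's inequality to the others. For a constant $c_1>0$ we get
\begin{equation}\label{drift}
\Ex_i(V_i-V_{i-1})\ge|p_i-q_i|+\frac{c_1}L\,I(A_i).
\end{equation}
In particular, $\Ex V_t$ is nondecreasing.

Suppose that $\Ex V_n<NL/6=\sqrt{nN}/6$. Fix $1\le i\le n$ and put $t=i-d-1$. Call a pair $(j,v)$ \emph{heavy} if $|b_t(j,v)|>L$. Each heavy pair contributes more than $L/3$ to $V_t$. By Markov's inequality, with probability at least $1/2$ there are at most $N$ heavy pairs.

Let $\Gamma$ consist of all $(p,\bar x)\in(0,1]\times X^d$ such that $(j,\phi_j(p,\bar x))$ is heavy for every $j$. This set is finite because $\phi_1=p$. With probability at least $1/2$ its width is at most $N$.

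The menu $\Gamma$ is determined by the end of step $t$. So $(q_i,\bar x_i)$ is independent of it. The law of $(q_i,\bar x_i)$ dominates the measure $4^{-d}\lambda\times\nu^d$. Therefore, with probability at least $4^{-d-1}$, the menu $\Gamma$ does not serve $(q_i,\bar x_i)$.

On this event, either $|p_i-q_i|>h$, or $p_i>0$ and $(p_i,\bar x_i)\notin\Gamma$. In the second case some pair $(j,\phi_j(p_i,\bar x_i))$ is not heavy. Its noise sum changes by at most $d\le dL$ between times $t$ and $i-1$, so $A_i$ occurs. Summing (\ref{drift}) over $i$ gives
\[
\Ex V_n\ge4^{-d-1}n\min(h,c_1/L).
\]
Since $n/L=\sqrt{nN}$, we have $\Ex V_n\ge c\min(nh,\sqrt{nN})$ whether or not the supposition holds. Now (\ref{compare}) gives the bound for $R_n^*$.

If $\lambda$ is a point mass at $q$, the entry rule is $I(p_i>q)$. Then $D_n\le\Err_n(\phi_1)$, and (\ref{compare}) gives the bound for $R_n$. The lemma follows.

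\medskip
To finish (b), take $\nu$ uniform on $Y$, $\lambda$ uniform on $[1/3,2/3]$, and $h=1/(4K)$. The points in one cell serve a set of values $q$ of $\lambda$-measure at most $3(1/K+2h)=9/(2K)$. A menu meeting at most $K|Y|^d/9$ cells over $Y^d$ thus serves with probability at most $1/2$, and Lemma~\ref{lower} applies. If $K=1$, take $\lambda$ to be the point mass at $1/2$ instead. The probability of being served is then at most $1/9$. \qed

\section{Applications to price forecasting}\label{apps}

We use Theorem~\ref{main} in two ways. If both parts apply with values of $N$ of the same order, and $K^2N\asymp n$, then $R_n^*\asymp n/K$. If (a) applies for each fixed $K$ and large $M$ with $N=O_K(H)$, and (b) applies for $K=1$ with $N=cH$, then $H$ is the horizon. We take $Y=X$ except in Section~\ref{returns}.

The following remark simplifies the constructions when each reading is $p$ minus a function of $\bar x$. It suffices to find a finite set in $\mathbb R\times X^d$ which, for every $\bar x$ and $1\le l\le K$, contains a point $(p,\bar x)$ with $|p-l/K|\le C/K$. Indeed, shift its first coordinate by $s/K$ for all integers $|s|\le C+1$, and discard the points with $p\notin(0,1]$. The resulting menu meets every cell, and its width is larger by at most a constant factor.

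\subsection{Price changes}

Consider the readings $p,p-x_1,\dots,p-x_d$, and let $1\le K\le M$. These readings determine $(p,\bar x)$, so a menu of width at most $N$ has at most $N^{d+1}$ points. Part (b) applies with $N=(KM^d/9)^{1/(d+1)}$.

The Chinese remainder theorem gives a matching menu. Put
\[
u=\lceil(M/K)^{1/(d+1)}\rceil,\qquad a_j=1+(j+1)\,d!\,u,\qquad j=0,\dots,d.
\]
A prime dividing two of the $a_j$ would divide their difference, hence $d!\,u$, which is impossible. So they are pairwise coprime. Their product $T$ is $O(M/K)$.

Put $x_0=0$. For each signal, offer all forecasts $p=P/M$ such that $P$ is an integer in $[0,M+T]$ and
\[
P\equiv Mx_j\pmod{a_j},\qquad j=0,\dots,d.
\]
These forecasts form a progression of step $T/M=O(1/K)$. The reading $p-x_j$ is bounded and is a multiple of $a_j/M$, so it takes $O(M/u)$ values. By the remark above, (a) applies with $N=O((KM^d)^{1/(d+1)})$. For $M^{d/(d+1)}\le n\le M^3$ we take
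\[
K=\lfloor(n^{d+1}/M^d)^{1/(2d+3)}\rfloor\in[1,M].
\]

Lemma~\ref{lower} gives one more bound on $R_n$ when $n\le M^3$. Let $\nu$ be uniform on $X$, let $\lambda$ be the point mass at $1/2$, and put $h=n^{-1/3}/4$. A single value of $p-x_1$ can serve only those $x_1$ that lie in an interval of length $2h$. Such an interval has probability at most $2h+1/M\le\frac32n^{-1/3}$. So the lemma applies with $N=n^{1/3}/3$.

We have proved the following.

\begin{proposition}\label{changes}
The readings $p,p-x_1,\dots,p-x_d$ have horizon $H=M^{d/(d+1)}$. For $n\le H$ we have $R_n\asymp n$. For $H\le n\le M^3$,
\[
R_n^*\asymp(n^{d+2}M^d)^{1/(2d+3)},\qquad R_n\ge c\max\bigl(n^{2/3},\sqrt{nH}\bigr).
\]
\end{proposition}

If Market may announce arbitrary real prices, it can use a grid with $M\ge n^2$, and every forecaster has linear error. So some rounding is necessary. However, for $d=1$ any mesh much larger than $n^{-2}$ permits joint calibration.

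Part (a) needs only the signals, and not the outcomes, to lie on the grid. For real prices we may therefore round the signals with $M=\lceil n^{1/3}\rceil$. Both the calibration error for the rounded signals and the total rounding error are then $O(n^{2/3})$, for every fixed $d$.

For comparison, the rules of~\cite{TV} are arbitrary sets of pairs $(p,\bar x)$. They correspond to the readings $p$ and $(p,\bar x)$, for which the width of a menu is its cardinality. Theorem~\ref{main} then gives $R_n^*\asymp n^{2/3}M^{d/3}$ for $n\ge M^d$. On their grid $M\asymp n^{1/(d+3)}$ this equals $n^{1-1/(d+3)}$. Their exponent is thus optimal for that grid and that family, when the error is measured by $R_n^*$.

\subsection{Borrowing at generic rates}

A trader who borrows at the rate $\rho$ per step reads the forecast as a net gain $p-(1+\rho)x$. Several such traders lead to the readings $\phi_j=p-\alpha_jx$ with distinct slopes $\alpha_1=0,\alpha_2,\dots,\alpha_k$, where $k\ge2$. From now on $d=1$.

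We first construct a menu for arbitrary slopes and $1\le K\le M$. Put $e_j=(\alpha_j,1)$, $e_{k+1}=e_1$, and $\ell_s=\lceil MK^{-s/k}\rceil$ for $0\le s\le k$. Given $x=m/M$ and $q=l/K$, we decompose the vector $(Mq,m)$ in stages.

Before stage $s=1,\dots,k$, the remainder has norm $O(\ell_{s-1})$. Expand it in the basis $e_s,e_{s+1}$, round both coefficients to multiples of $\ell_s$, and subtract the rounded vector. Each rounded coefficient has $O(K^{1/k})$ possible values, and the new remainder has norm $O(\ell_s)$.

After stage $k$, the remainder has norm $O(M/K)$ and an integer second coordinate. Write this integer as $\pm\sum_{j=1}^kg_jB^{j-1}$, with digits $0\le g_j<B$ in a fixed integer base $B=O((M/K)^{1/k})$. Subtract the vectors $\pm g_jB^{j-1}e_j$. Altogether,
\[
(Mq,m)=\sum_{j=1}^kZ_je_j+\bigl(O(M/K),0\bigr).
\]
Each $Z_j$ is the sum of two rounded coefficients and one digit term. So it lies in a set, independent of $q$ and $m$, of size $O(K^{2/k}(M/K)^{1/k})=O((KM)^{1/k})$.

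Offer the forecast $p=\frac1M\sum_s\alpha_sZ_s=q+O(1/K)$. Since $m=\sum_sZ_s$,
\[
M(p-\alpha_jx)=\sum_{s\ne j}(\alpha_s-\alpha_j)Z_s ,
\]
which does not involve $Z_j$. Hence (a) applies with $N=O((KM)^{1-1/k})$.

Call the slopes \emph{generic} if $\alpha_2,\dots,\alpha_k$ are linearly independent over $\mathbb Q$. We show that the construction is then optimal. Let $\Gamma$ have width at most $N$. Fix representatives $r$ of the cosets in $\mathbb R$ of the rational span of the slopes. For $(p,x)\in\Gamma$ there is a unique expression
\[
Mp=r+\sum_{s=2}^k\alpha_sZ_s,\qquad Z_s\in\mathbb Q .
\]
Put $Z_1=Mx-\sum_{s\ge2}Z_s$. The tuple $(r,Z_1,\dots,Z_k)$ determines the point.

The value of $\phi_j$ determines $r$ and all $Z_s$ with $s\ne j$. This is clear for $j=1$. For $j\ge2$, that value determines $r$, the $Z_s$ with $s\ne1,j$, and $Z_j-Mx=-\sum_{s\ne j}Z_s$, hence also $Z_1$.

Let $\Gamma_r$ be the part of $\Gamma$ with representative $r$, and let $N_{j,r}$ count its distinct tuples $(Z_s)_{s\ne j}$. Then $\sum_rN_{j,r}\le N$. The Loomis--Whitney inequality (Section~\ref{LW}) and the inequality of arithmetic and geometric means give
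\[
|\Gamma_r|\le\Bigl(\prod_jN_{j,r}\Bigr)^{\frac1{k-1}}
\le N^{\frac1{k-1}}\Bigl(\prod_jN_{j,r}\Bigr)^{\frac1k}
\le N^{\frac1{k-1}}\cdot\frac1k\sum_jN_{j,r}.
\]
Summing over $r$ yields $|\Gamma|\le N^{k/(k-1)}$. So (b) applies with $N=(KM/9)^{1-1/k}$. The choice $K=\lfloor(n^k/M^{k-1})^{1/(3k-1)}\rfloor$ gives the next result.

\begin{proposition}\label{generic}
For $k$ generic slopes the horizon is $H=M^{1-1/k}$, and
\[
R_n^*\asymp(n^{2k-1}M^{k-1})^{1/(3k-1)}\qquad\text{for }H\le n\le M^3 .
\]
The upper bound holds for all distinct slopes.
\end{proposition}

\subsection{Borrowing at rational rates}

Now let the slopes be rational. Write $\mathrm{pr}(G)$ for the set of second coordinates of a planar set $G$. Let $\sigma$ be the least exponent such that
\begin{equation}\label{sd}
|\mathrm{pr}(G)|\le w(G)^\sigma\quad\text{for all finite }G\subset\mathbb Z^2 .
\end{equation}
Up to a linear change of coordinates, $\sigma$ is the sum-difference exponent of Katz and Tao~\cite{KT}; see~\cite{GR,Tao}. It lies in $[1,2]$. Put $\theta=1/\sigma$ and let $1\le K\le M$.

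Inequality (\ref{sd}) also holds for menus. To see this, apply a $\mathbb Q$-linear projection $\mathbb R\to\mathbb Q$ to the first coordinate and clear denominators. This preserves the number of second coordinates and does not increase the width.

For the lower bound, let $\Gamma$ have width at most $N$. Cut $(0,1]^2$ into $K^2$ half-open squares $Q$ of side $1/K$. Each contains at most $2M/K$ cells. A line $p-\alpha_jx=v$ meets $O(K)$ squares, so
\[
\sum_Qw(\Gamma\cap Q)\le C_1KN
\]
for a constant $C_1$. At most $K^2/36$ squares have $w(\Gamma\cap Q)>36C_1N/K$. Together they contain at most $KM/18$ cells. In each other square, $\Gamma$ meets at most $(36C_1N/K)^\sigma$ cells by (\ref{sd}). This is at most $M/(18K)$ if $N=cK(M/K)^\theta$ with $c$ small. So (b) applies with this $N$.

For the upper bound, put $T=\lceil M/K\rceil$ and fix $\eta>0$. By the minimality of $\sigma$, there is $G_0\subset\mathbb Z^2$ with $2\le w(G_0)\le|\mathrm{pr}(G_0)|^{\theta+\eta}$. For a large integer $B$, the set $G_0+BG_0+\dots+B^{t-1}G_0$ has $|\mathrm{pr}(G_0)|^t$ second coordinates and width at most $w(G_0)^t$. Hence there is a set $G\subset\mathbb Z^2$ of $T$ points with distinct second coordinates and $w(G)=O_\eta(T^{\theta+\eta})$.

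We move these coordinates into an interval by the random map of Green and Ruzsa~\cite[Proposition~2.1]{GR}. For $\tau$ uniform in $[0,1]$, put $f(u)=\lfloor T\{\tau u\}\rfloor$, where the braces denote the fractional part. Let
\[
G'=\{(f(P),f(m)):(P,m)\in G\}.
\]
Two distinct integers have the same image with probability at most $2/T$. So for some $\tau$, at most $3T$ ordered pairs from $\mathrm{pr}(G)$, including the diagonal, have equal images. The Cauchy--Schwarz inequality then gives $|\mathrm{pr}(G')|\ge T/3$.

Write $\alpha_j=a/b$ in lowest terms. The integer $bf(P)-af(m)$ is $O(T)$, and modulo $T$ it is within $O(1)$ of $T\tau(bP-am)$. It therefore has $O(1)$ possible values for each value of $bP-am$. Thus $w(G')=O(w(G))$.

A random translate of $\mathrm{pr}(G')$ misses a given residue modulo $T$ with probability at most $2/3$. So some union of $O(\ln 2T)$ translates of $G'$, by integer vectors $(0,t)$ with $0\le t<T$, has second coordinates in every residue class. Add to this union all vectors of $T\mathbb Z^2$ with norm at most $CM$. The slopes are rational, so each reading takes only $O(K)$ values on these vectors.

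For each $1\le m\le M$, the resulting set contains points $(P,m)$ with $P$ running through a progression of step $T$ across $[0,M]$. Divide by $M$ and use the remark at the start of this section. Part (a) applies with $N=O_\eta(K(M/K)^{\theta+2\eta})$. Since $\eta$ is arbitrary, the choice $K=\lfloor(n/M^\theta)^{1/(3-\theta)}\rfloor$ gives the following.

\begin{proposition}\label{rational}
Let the slopes be rational, with sum-difference exponent $1/\theta$. If $n\le M^\theta$, then $R_n\asymp n$. If $n\ge M^u$ for a fixed $u>\theta$, then $R_n^*/n\to0$ as $M\to\infty$. Uniformly for $M^\theta\le n\le M^3$,
\[
R_n^*=(n^{2-\theta}M^\theta)^{1/(3-\theta)}\,M^{o(1)} .
\]
\end{proposition}

For the slopes $0,1,2$ it is known that $1.77898\le\sigma\le11/6$~\cite{Lem,KT}; the upper bound was recently lowered slightly in~\cite{Far}. The critical exponent for these slopes is therefore between $0.545$ and $0.563$. If the slope $2$ is replaced by any irrational number, the exponent becomes $2/3$ by Proposition~\ref{generic}.

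The arithmetic Kakeya conjecture states that the infimum of $\sigma$ over finite sets of rational slopes is $1$~\cite[Conjecture~3]{GR}. By Proposition~\ref{rational}, it is equivalent to the following statement about forecasting. \emph{For each $0<u<1$ there is a finite set of rational slopes for which $R_n\ge cn$ whenever $n\le M^u$.}

\subsection{Returns}\label{returns}

Finally, consider the readings $p$ and $p/x$. Put $H=M/\ln M$. We use Chebyshev's estimate $\pi(t)\asymp t/\ln t$ for the number of primes up to $t\ge2$.

For the lower bound, let $Y=\{P/M: P\le M\text{ is prime}\}$. Take a menu of width at most $N$, and keep one point in each cell over $Y$ that it meets. Represent the point $(p,P/M)$ by an edge joining the real numbers $p$ and $p/P$. Since $p/P=(p/x)/M$, the graph has at most $2N$ vertices. Distinct points give distinct edges, and each prime is the ratio of at most $K$ edges. By Lemma~\ref{graph} of Section~\ref{primegraphs}, there are at most $2N(\log_2K+3)$ edges. So (b) applies with
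\begin{equation}\label{retN}
N=\frac{K\pi(M)}{18(\log_2K+3)} .
\end{equation}

For the upper bound we build a menu that also controls $p-x$. We use a factorization that goes back to Erd\H{o}s~\cite{Erd}. Let $\mathcal A$ consist of the primes up to $M$ and all positive integers up to $M^{2/3}$. Every $1\le m\le M$ can be written as $m=ua$, with $u$ an integer, $a\in\mathcal A$, and either $u=1$ or $a>M^{1/3}$. Indeed, if $m\le M^{1/3}$, take $a=m$. If $m$ has a prime factor above $M^{1/3}$, take that factor. Otherwise multiply prime factors of $m$ until the product first exceeds $M^{1/3}$.

Fix such a factorization for each $m$. Define $r,s$ by $2^r\le a<2^{r+1}$ and $2^s\le m<2^{s+1}$, so that $2^{s-r-1}<u<2^{s-r+1}$. Write $a=a'+a''$, where $a'$ is a multiple of $2^{\lceil r/2\rceil}$ and $0\le a''<2^{\lceil r/2\rceil}$. For given $r$, each of $a'$ and $a''$ has $O(2^{r/2})$ possible values.

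Put $\gamma=2^{r-s-1}M/K$. At the price $x=m/M$, consider the forecasts
\[
p=\frac{u(a'+l\gamma)}M,\qquad l\in\mathbb Z,\quad |l|\le4K .
\]
Their step lies between $1/(4K)$ and $1/K$, and the term $l=0$ lies in $[0,1]$. So those in $(0,1]$ meet every cell over $x$. For these forecasts
\[
p-x=\frac{u(l\gamma-a'')}M,\qquad \frac px=\frac{a'+l\gamma}a .
\]

For given $r$ and $s$, the level and the change each take $O(K2^{s-r/2})$ values. The pairs $(r,s)$ with $2^{r+1}>M^{1/3}$ contribute $O(KM^{5/6})$ values in total. The remaining pairs have $r=s$ and contribute $O(K\sqrt M)$.

The return is determined by $a$, $s$ and $l$. The number of pairs $(a,s)$ is at most
\[
\sum_{a\in\mathcal A}\Bigl(2+\log_2\frac Ma\Bigr)
=O\Bigl(M^{2/3}\ln M+\pi(M)+\int_2^M\frac{\pi(t)}t\,dt\Bigr)=O(H).
\]
Hence (a) applies with $N=O(KH)$, for every $K$.

Let $n\ge H$ and $\Lambda=\ln(2n/H)$. In (a) take $K=\lceil(n/H)^{1/3}\rceil$. In (b) take $K=\lceil(n\Lambda/H)^{1/3}\rceil$. Then $\log_2K+3=O(\Lambda)$, and (\ref{retN}) gives $\sqrt{nN}\ge cn/K$. This proves our last result.

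\begin{proposition}\label{ret}
The readings $p$ and $p/x$, with or without $p-x$, have horizon $H=M/\ln M$. For all $n\ge H$,
\[
c\,\frac{n^{2/3}H^{1/3}}{(\ln(2n/H))^{1/3}}\le R_n^*\le C\,n^{2/3}H^{1/3}.
\]
\end{proposition}

\section{Conclusion}

Levels and changes can each be calibrated at any precision of prices, but not together. For prices on a grid, the cost of joint calibration is governed by a covering problem, whose solution depends on the arithmetic relation between the readings. Compared with treating each past price separately, one saves a factor $\sqrt M$ in the number of steps for changes, and only a factor $\ln M$ for returns.

Some questions remain open. The horizons hold with or without the entry rule, but the matching lower bounds on the rates use that rule with thresholds of both signs. Without it, we have not found the exact order of $R_n$ between the horizon and $M^3$. Proposition~\ref{ret} leaves a logarithmic gap in the rate. Proposition~\ref{rational} identifies the exponent for rational slopes with the sum-difference exponent, and gives no new bound on the latter.

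\appendix
\section{Appendix}

\subsection{The Loomis--Whitney inequality}\label{LW}

Let $G$ be a finite subset of a product of $k\ge2$ sets. Let $G_j$ be its image under deletion of the $j$th coordinate. Loomis and Whitney~\cite{LoW} proved that
\[
|G|^{k-1}\le|G_1|\cdots|G_k| .
\]

\subsection{An edge bound for graphs with prime ratios}\label{primegraphs}

The next lemma adapts the standard splitting proof of the edge bound for subgraphs of a cube.

\begin{lemma}\label{graph}
Let $V$ be a finite set of positive reals. Consider a simple graph on $V$ in which the ratio of the larger end of each edge to the smaller end is a prime. If each prime occurs on at most $K$ edges, then there are at most $|V|(\log_2K+3)$ edges.
\end{lemma}

\noindent\emph{Proof.} We delete the edges in stages and charge them to vertices. Take a remaining edge $\{a/P,a\}$ and its current connected component. For each vertex $z$ of the component, $z/a$ is rational. Split the component according to whether the exponent of $P$ in $z/a$ is nonnegative or negative. Both parts are nonempty.

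An edge between the parts must join a vertex $z$ of exponent $0$ to $z/P$. Such edges form a matching and all have ratio $P$. So there are at most $\min(s,K)$ of them, where $s$ is the size of the smaller part. Delete them, and charge $\min(1,K/s)$ to each vertex of that part.

Between successive charges to a given vertex, $s$ drops by a factor of at least $2$. Its charges with $s>K$ therefore total less than $2$. It receives at most $\log_2K+1$ charges with $s\le K$, each equal to $1$. Summing over the vertices proves the lemma. \qed

\end{document}
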